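# Suspicious Alignment of SGD in Finite Dimension: A Sharp Step Size Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Deng et al. (2026) found a critical step size that decides whether one step of SGD on a quadratic raises or lowers the expected alignment of the gradient with the $k$ dominant Hessian eigenvectors. Their theorem assumes Gaussian noise and takes $d\to\infty$ with $k$ proportional to $d$. We prove a step size condition for every finite $d$ and $k$. It contains an explicit correction whose coefficient is optimal at each alignment level $\theta$. For isotropic noise and two widely separated eigenvalues, the true critical step size can exceed the asymptotic one by exactly the factor $k/(k-4\theta)_+$. Five outliers are therefore necessary and sufficient for the asymptotic formula not to underestimate it by an unbounded factor. A second version of the condition needs only four moments of the noise.

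We then prove an exact dichotomy for Gaussian noise. Outside an explicit neighbourhood of the minimizer, either every step size lowers the expected alignment, or a unique critical step size separates decrease from increase. We identify which case occurs, and show that the size of the neighbourhood is optimal up to an absolute constant. Finally, for a constant step size we establish the rising phase of the high-dimensional alignment curve, with a finite-dimensional error bound that is uniform in time.

## 1 Introduction

During neural network training, the Hessian usually has a few large eigenvalues and many small ones (Sagun et al., 2017), and the gradient lies mostly in the span of the leading eigenvectors (Gur-Ari et al., 2018). Song et al. (2025) showed that this part of the gradient does little to reduce the loss. If $P$ projects onto the top $k$ eigenvectors, the quantity of interest is
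$$\theta_t=\frac{|P\nabla L(x_t)|^2}{|\nabla L(x_t)|^2}.$$

Deng et al. (2026) call the phenomenon *suspicious alignment*. Their main result (Theorems 2–4 of that paper) describes how the step size moves $\theta_t$ on a quadratic loss. When $\theta_t$ is below a level $g_{\rm gap}$, its expectation falls for steps shorter than an explicit $\eta^*$ and rises for longer ones. When $\theta_t$ is above a larger level $\theta_t^*$, its expectation falls for every step size.

These are limit statements with $k/d$ fixed. In that limit, the expectation of a ratio can be replaced by a ratio of expectations. The experiments of Song et al. (2025), however, have $k=10$ or $k=2$, where the replacement is not justified. Two problems remain.

> **Problem 1.** *What is the step size condition for finite $d$ and $k$, and how many outliers does the asymptotic formula need?*
>
> **Problem 2.** *Does the true expected alignment have a single critical step size, and where exactly does self-correction begin?*

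Write $\eta^*=q/p$, where $p$ and $q>0$ are the explicit coefficients in (1) below.

> **Answer to Problem 1: A sharp finite-dimensional condition.** For Gaussian noise,
> $$(p+\varepsilon_{\mathcal B})\eta<q\ \Rightarrow\ \mathbb E[\theta_{t+1}\mid x_t]<\theta_t,\qquad (p-\varepsilon_{\mathcal D})\eta>q\ \Rightarrow\ \mathbb E[\theta_{t+1}\mid x_t]>\theta_t .$$
> If the dominant and bulk noise are uncorrelated and have effective rank at least four, then $\varepsilon_{\mathcal S}=4\theta_t(1-\theta_t)\omega_{\mathcal S}$. Here $\omega_{\mathcal S}$ is the largest noise energy of a single direction in block $\mathcal S$. These margins cannot be reduced. Versions with other margins cover correlated blocks, all ranks, and non-Gaussian noise (Theorems 1–3).

> **Answer to Problem 2: One exact threshold.** Let $\theta^\dagger$ be the expected alignment of the Hessian applied to the stochastic gradient. Outside a neighbourhood of the minimizer:
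> - if $\theta_t<\theta^\dagger$, exactly one step size separates decrease from increase;
> - if $\theta_t\ge\theta^\dagger$, every step size gives a decrease.
>
> No intermediate regime is left. Inside the neighbourhood the statement can fail, and our bounds on its size are optimal up to a constant (Theorems 4 and 5).

Section 6 applies the same tools to the whole trajectory under a constant step size.

## 2 Related Work

**Ill-conditioned Loss Landscape.** Outlying Hessian eigenvalues were measured by Sagun et al. (2017) and Ghorbani et al. (2019). Wen et al. (2024) model the resulting geometry as a river valley, and Lu et al. (2026) study momentum in that model.

**Gradient Alignment Theory.** Ghorbani et al. (2019, Appendix E) compute second moments of SGD updates along the eigenvectors of a quadratic. Ben Arous et al. (2023) prove that SGD iterates align with outlier eigenspaces in high-dimensional classification.

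The closest work is Deng et al. (2026), and we know of no later strengthening of their step size condition. We take from them the model, the coefficients $p,q$, and the constant step size moment formulas. Their appendix also observes that the sign of $p$ decides the regime in the limit. Uniqueness of the critical step size is immediate there, since the limiting drift has the sign of $p\eta-q$. In finite dimension this is no longer true.

**Ratios of Quadratic Forms.** Integral representations for such ratios are classical (Mathai and Provost, 1992). There are also saddlepoint approximations (Butler and Paolella, 2008) and second-order Taylor approximations (Herrera-Esposito and Burge, 2025). We use a Taylor expansion for sharpness, but Theorem 1 needs a one-sided inequality valid at all noise levels. We obtain it by constructing a submartingale. The special role of dimension five goes back to the identity $\nabla^2|y|^{-2}=-2(k-4)|y|^{-4}$ for the Laplacian on $\mathbb R^k$, which is familiar from Stein-type loss estimation (see Fourdrinier and Wells, 2012).

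## 3 Preliminary

### 3.1 Common Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|X\|_j=(\mathbb E|X|^j)^{1/j}$. We set $y_+=\max(y,0)$, and $y/0=\infty$ for $y>0$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

### 3.2 Setup and Assumptions

**Quadratic Loss.** Let $L(x)=\frac12\langle x,Ax\rangle$, where $A$ is symmetric with eigenvalues
$$\lambda_1\ge\dots\ge\lambda_k>\lambda_{k+1}\ge\dots\ge\lambda_d>0,\qquad 1\le k<d.$$
Put $m=\lambda_k/\lambda_{k+1}$. Let $P$ and $Q=I-P$ project onto the dominant block $\mathcal D=\{1,\dots,k\}$ and the bulk block $\mathcal B=\{k+1,\dots,d\}$. Define $\vartheta(v)=|Pv|^2/|v|^2$ and $\vartheta(0)=0$, so that $\theta_t=\vartheta(Ax_t)$.

**SGD Update.** The update is $x_{t+1}=x_t-\eta(Ax_t+\xi)$. Except in Section 6, expectations are conditional on $x_t$, and the law of $\xi$ may depend on $x_t$. The noise is centered with covariance $\Sigma\succeq0$. Let $g=Ax_t$ and assume $\theta:=\theta_t\in(0,1)$. Set
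$$\tau=\theta(1-\theta),\qquad M=P-\theta I .$$
Let $\ell_{\mathcal D}$ and $\ell_{\mathcal B}$ be the Rayleigh quotients of $A$ at $Pg$ and $Qg$, and put
$$G=|g|(\ell_{\mathcal D}-\ell_{\mathcal B})\ \ge\ |g|(\lambda_k-\lambda_{k+1}).$$

**Noise Geometry.** Let $W=A\Sigma A$ and $\omega=\|W\|$. The energy, largest variance and effective rank of the dominant block are
$$e_{\mathcal D}=\operatorname{tr}(PWP),\qquad \omega_{\mathcal D}=\|PWP\|,\qquad r_{\mathcal D}=e_{\mathcal D}/\omega_{\mathcal D}.$$
The bulk quantities are defined with $Q$ in place of $P$. We assume $e_{\mathcal D},e_{\mathcal B}>0$, and set
$$r=\min(r_{\mathcal D},r_{\mathcal B}),\qquad \omega_\theta=(1-\theta)\omega_{\mathcal D}+\theta\omega_{\mathcal B},\qquad \chi=\frac{2\|PWQ\|}{\sqrt{e_{\mathcal D}e_{\mathcal B}}}.$$
Since $W\succeq0$, we have $\omega\le\omega_{\mathcal D}+\omega_{\mathcal B}$ and $\chi\le2/\sqrt{r_{\mathcal D}r_{\mathcal B}}$.

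## 4 Step Size Condition Theory

Define the drift of the alignment and the true critical step size by
$$F(\eta)=\mathbb E\theta_{t+1}-\theta,\qquad \eta^\dagger=\inf\{\eta>0:F(\eta)\ge0\},$$
with $\inf\emptyset=\infty$. The asymptotic critical step size of Deng et al. is $\eta^*=q/p$, where
$$q=2\langle g,MAg\rangle=2\tau|g|G,\qquad p=\langle Ag,MAg\rangle+(1-\theta)e_{\mathcal D}-\theta e_{\mathcal B}. \tag{1}$$

**Theorem 1 (Decrease and Increase Conditions).** *Let $\xi$ be Gaussian with $\chi\le1$. Define*
$$\begin{aligned}
\varepsilon_{\mathcal D}&=4\omega_{\mathcal D}\Big[\tau+\big(\theta-\tfrac12\sqrt{(1-\chi)r_{\mathcal D}}\big)_+^2\Big]+\chi\big[(1-\theta)e_{\mathcal D}+\theta e_{\mathcal B}\big],\\
\varepsilon_{\mathcal B}&=4\omega_{\mathcal B}\Big[\tau+\big(1-\theta-\tfrac12\sqrt{(1-\chi)r_{\mathcal B}}\big)_+^2\Big]+\chi\big[(1-\theta)e_{\mathcal D}+\theta e_{\mathcal B}\big].
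\end{aligned}$$
*For every $\eta>0$:*

1. *if $(p+\varepsilon_{\mathcal B})\eta<q$, then $F(\eta)<0$;*
2. *if $(p-\varepsilon_{\mathcal D})\eta>q$, then $F(\eta)>0$.*

*In particular, $q/(p+\varepsilon_{\mathcal B})_+\le\eta^\dagger\le q/(p-\varepsilon_{\mathcal D})_+$. If $p\le-\varepsilon_{\mathcal B}$, every step size lowers the expected alignment.*

Appendix A.4 proves the three theorems of this section.

**Interpretation.** The hypothesis $\chi\le1$ holds whenever the blocks are uncorrelated or $r_{\mathcal D}r_{\mathcal B}\ge4$. For $\chi=0$ and $r\ge4$, the margins reduce to $4\tau\omega_{\mathcal S}$. Each is then at most a fraction $4/r_{\mathcal S}$ of the corresponding noise term in $p$. This is uniform in the state and the spectral gap, so the theorem remains informative as $\theta\to1$. When $\chi=0$, the decrease margin involves only the bulk, even if $k=1$.

**Theorem 2 (Sharpness and the Critical Number of Outliers).** *Let $\xi$ be Gaussian with fixed covariance.*

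1. *Suppose that $\chi=0$, $WPg=\omega_{\mathcal D}Pg$, $WQg=0$, $r_{\mathcal D}\ge4\theta^2$ and $\operatorname{tr}(MW)>4\tau\omega_{\mathcal D}$. As $x_t$ is scaled to zero, $\eta^\dagger(p-\varepsilon_{\mathcal D})/q\to1$. Likewise, $\eta^\dagger(p+\varepsilon_{\mathcal B})/q\to1$ if $\chi=0$, $WQg=\omega_{\mathcal B}Qg$, $WPg=0$, $r_{\mathcal B}\ge4(1-\theta)^2$ and $\operatorname{tr}(MW)>-4\tau\omega_{\mathcal B}$.*
2. *Let $A=\operatorname{diag}(mI_k,I_{d-k})$ and $\Sigma=I$. For all fixed $d$, $k$ and $\theta\in(0,1)$,*
$$\lim_{m\to\infty}\ \sup_{x_t:\ \theta_t=\theta}\ \frac{\eta^\dagger}{\eta^*}=\frac{k}{(k-4\theta)_+}.$$

**Interpretation.** Part 1 shows that the coefficient $4\theta(1-\theta)$ is optimal on both sides, for every $\theta$. The states in part 2 lie in the low-alignment regime of Deng et al. once $m$ is large, and the extreme ratio comes from states near the minimizer. For $k\ge5$ the factor is at most $k/(k-4)$. For $k=4$ it diverges as $\theta\to1$, and for $k\le3$ it is infinite once $\theta\ge k/4$.

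The next result drops both Gaussianity and the condition on $\chi$.

**Theorem 3 (Distribution-Free Condition).** *Suppose only that $\mathbb E|\xi|^4<\infty$. Put*
$$\nu=4\omega_{\mathcal D}+4\omega_{\mathcal B}+\frac{\operatorname{Var}|PA\xi|^2}{e_{\mathcal D}}+\frac{\operatorname{Var}|QA\xi|^2}{e_{\mathcal B}},\qquad \bar N=\frac{\mathbb E|Ax_{t+1}|^2}{\eta^2}.$$
*For every $\eta>0$,*
$$\big|\bar N F(\eta)-(p-q/\eta)\big|\le\nu .$$
*Hence both implications of Theorem 1 hold with $\nu$ in place of $\varepsilon_{\mathcal D}$ and $\varepsilon_{\mathcal B}$.*

**Interpretation.** For Gaussian noise, $\nu\le12\omega$. The expected alignment then differs from the ratio of expected energies by at most $12\omega/\bar N$. In the regime of Deng et al., $\bar N$ has order $d$ and $\omega\le\lambda_1^2\operatorname{tr}\Sigma=O(d^{1/4})$. The error tends to zero, which recovers their condition with a rate.

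**Remark.** The implications in Theorems 1 and 3 hold for any update $x_{t+1}=x_t-\eta(y+\xi)$ in which $y$ is determined by the past. One conditions on the past and replaces $Ag$ by $Ay$ in the two inner products in (1). The proofs are unchanged. This covers momentum, and preconditioners computed from earlier steps.

## 5 Exact Separation of the Alignment Regimes

Theorem 1 leaves a window of step sizes undecided, and $F$ could change sign several times within it. We now determine when this is impossible. Define
$$\theta^\dagger=\mathbb E\,\vartheta\big(A(g+\xi)\big).$$
Like the threshold $\theta_t^*$ of Deng et al., it depends on the state.

**Theorem 4 (Exact Dichotomy).** *There is an absolute constant $C_0$ with the following property. Let $\xi$ be Gaussian with $\Sigma\succ0$, and let $K$ be the condition number of $W$. Assume that at least one row of the table holds.*

| | Effective rank | State |
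|---|---|---|
| (a) | arbitrary | $G\ge C_0\sqrt{\omega\log(2K)}$ |
| (b) | $r\ge5$ | $G\ge C_0\sqrt{\omega/r}$ |
| (c) | $r\ge5$ | $\lvert p\rvert\ge C_0\frac{m}{m-1}\omega_\theta$ |

1. *If $\theta<\theta^\dagger$, then $0<\eta^\dagger<\infty$, and $F(\eta)$ has the sign of $\eta-\eta^\dagger$ for every $\eta>0$.*
2. *If $\theta\ge\theta^\dagger$, then $F(\eta)<0$ for every $\eta>0$.*

**Theorem 5 (Optimality of the Three Conditions).** *If $C_0$ is replaced by $1/17$, none of (a), (b), (c) is sufficient. In each case there are examples with $\theta>\theta^\dagger$ in which $F$ is negative for all small and all large step sizes, but positive at an intermediate one. The examples have arbitrarily large $K$ for (a), and arbitrarily large $r$ for (b) and (c).*

The proofs are given in Appendices A.5 and A.6.

**Interpretation.** Condition (a) applies to every $d$ and $k$. It compares the whole gradient with the noise in a single direction. For example, it holds for large $d$ if $G^2$ has order $d$, $\omega$ is bounded and $\log K=o(d)$. When $r\ge5$, an exception requires both a very small gradient and a nearly vanishing $p$.

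**Summary.** Under any of (a)–(c) there are exactly two regimes, and Section 4 locates $\eta^\dagger$.

| Low alignment: $\theta<\theta^\dagger$ | High alignment: $\theta\ge\theta^\dagger$ |
|---|---|
| decrease for $\eta<\eta^\dagger$, increase for $\eta>\eta^\dagger$ | decrease for all $\eta>0$ |

## 6 Constant Step Size SGD: The Rising Phase

In this section $x_0$ is deterministic, the noise is i.i.d. $\mathcal N(0,\Sigma)$ with $\Sigma\succ0$, and expectations are unconditional. We work in an eigenbasis of $A$, and write $c_{i,t}$ for the coordinates of $x_t$. Set
$$\beta_i=\frac{\eta\Sigma_{ii}}{2\lambda_i-\eta\lambda_i^2},\qquad \bar\theta_t=\frac{\mathbb E|PAx_t|^2}{\mathbb E|Ax_t|^2}.$$
The curve $\bar\theta_t$ describes $\mathbb E\theta_t$ in the high-dimensional limit. Deng et al. prove that it decreases initially and compute its limit. They observe the rise in between numerically.

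**Theorem 6 (A Single Turning Point).** *Let $0<\eta<2/(\lambda_1+\lambda_{k+1})$, and suppose that $c_{i,0}^2>\beta_i$ for all $i$.*

1. *There is a finite $T\ge0$ such that*
$$\bar\theta_0>\dots>\bar\theta_T\le\bar\theta_{T+1}<\bar\theta_{T+2}<\cdots .$$
*Moreover, $T\ge1$ exactly when $p\eta<q$ at $x_0$.*
2. *Suppose also that $\eta\le1/\lambda_1$ and*
$$\bar r:=\frac{\lambda_{\min}(\Sigma)}{\lambda_{\max}(\Sigma)}\min\Big\{\sum_{i\in\mathcal D}\frac{\lambda_i^2}{\lambda_1^2},\ \sum_{i\in\mathcal B}\frac{\lambda_i^2}{\lambda_{k+1}^2}\Big\}>6 .$$
*Then, for all $t$,*
$$\Big|\log\frac{\mathbb E\theta_t}{1-\mathbb E\theta_t}-\log\frac{\bar\theta_t}{1-\bar\theta_t}\Big|\le\log\frac{\bar r+2}{\bar r-6}.$$

See Appendix A.7 for the proof.

**Interpretation.** The step size range in part 1 contains the range $\eta<2(\lambda_k-\lambda_{k+1})/(\lambda_1^2-\lambda_d^2)$ of Deng et al. Unlike them, we require the bulk coordinates to start large as well. Monotonicity is asserted only for $\bar\theta_t$. Part 2 confines the finite-dimensional expectation to a band around that curve.

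## 7 Conclusion

On quadratic losses, the step size condition for alignment holds in finite dimension after an optimal correction. Away from the minimizer, a single threshold separates the two alignment regimes exactly. We have not optimized $C_0$, and we do not claim that the additional terms in Theorem 1 for correlated or low-rank blocks are optimal. Losses whose Hessian changes along the trajectory remain open.

## Appendix A: Proof of Theorems

### A.1 Next Step Alignment Function

For $s\ge0$, put
$$z=-A\xi,\qquad \mu=sg-Ag,\qquad v=\mu+z,\qquad H(s)=\mathbb E\vartheta(v)-\theta .$$
The vector $v$ has mean $\mu$ and covariance $W$. For $s=1/\eta$ we have $Ax_{t+1}=\eta v$. Therefore
$$F(\eta)=H(1/\eta),\qquad H(0)=\theta^\dagger-\theta .$$
Write $\hat g=g/|g|$ and
$$a=|Pv|^2,\qquad b=|Qv|^2,\qquad N=a+b,\qquad f=a-\theta N=\langle v,Mv\rangle .$$
Bars denote the means of these four variables, and $R=(N-\bar N)/\bar N$. Since $\langle g,Mg\rangle=0$,
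$$\bar f=p-qs,\qquad \langle M\hat g,\mu\rangle=-\tau G. \tag{2}$$

### A.2 Probabilistic Lemmas

We use Gaussian hypercontractivity (Janson, 1997, Theorem 5.10). If $X$ is a polynomial of degree at most two in a Gaussian vector and $2\le j<\infty$, then $\|X\|_j\le C(j)\|X\|_2$, where $C(j)$ depends only on $j$.

**Lemma 7.** *Let $v\sim\mathcal N(\mu,W)$ in dimension $d\ge2$, with $W\neq0$.*

1. *For an orthogonal projector $\Pi$ and $X=|\Pi v|^2$,*
$$\operatorname{Var}X=2\operatorname{tr}\big((\Pi W\Pi)^2\big)+4\langle\Pi\mu,W\Pi\mu\rangle\le\min\{4\|\Pi W\Pi\|\,\mathbb EX,\ 2(\mathbb EX)^2\}.$$
2. *$\mathbb P(N<\bar N/2)\le e^{-\bar N/(24\omega)}$.*
3. *If $\operatorname{tr}W\ge5\omega$, then $\|1/N\|_{9/4}\le C/\bar N$.*
4. *If $w=\lambda_{\min}(W)>0$, then $\|N^{-1/2}\|_{3/2}\le Cw^{-1/2}$.*

*Proof.* The identity in part 1 is the usual Gaussian variance formula. Both bounds follow from $\mathbb EX=\operatorname{tr}(\Pi W\Pi)+|\Pi\mu|^2$.

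For the other parts, diagonalize $W$ and call its eigenvalues $w_i$. For $u>0$,
$$\mathbb Ee^{-uN}=\prod_i(1+2uw_i)^{-1/2}\exp\Big(-\frac{u\mu_i^2}{1+2uw_i}\Big).$$
Put $y=2u\omega$. Concavity of the logarithm and the inequality $\log(1+y)\ge y/(1+y)$ give
$$-\log\mathbb Ee^{-uN}\ \ge\ \frac{\operatorname{tr}W}{2\omega}\log(1+y)+\frac{|\mu|^2}{2\omega}\frac y{1+y}\ \ge\ \frac{u\bar N}{1+y}.$$
Markov's inequality with $u=1/(4\omega)$ proves part 2.

If $\operatorname{tr}W\ge5\omega$, the middle expression is at least
$$\frac52\Big[\log(1+y)+\Big(\frac{\bar N}{5\omega}-1\Big)\frac y{1+y}\Big]\ \ge\ \frac52\log\Big(1+\frac{2u\bar N}5\Big).$$
Insert this into $\mathbb EN^{-j}=\Gamma(j)^{-1}\int_0^\infty u^{j-1}\mathbb Ee^{-uN}du$ with $j=9/4$ to obtain part 3. Part 4 follows in the same way from $\mathbb Ee^{-uN}\le(1+2uw)^{-1}$, with $j=3/4$. ∎

### A.3 Comparison Lemma

**Lemma 8.** *Let $v\sim\mathcal N(\mu,W)$, with $\mu$ arbitrary. For $\varphi\in[0,1]$, put*
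$$\hat e_{\mathcal D}=(1-\chi)e_{\mathcal D}-4\varphi^2\omega_{\mathcal D},\qquad \hat e_{\mathcal B}=(1+\chi)e_{\mathcal B}+4(1-\varphi)^2\omega_{\mathcal D}.$$
*If $\hat e_{\mathcal D}\ge0$, then*
$$\mathbb E\vartheta(v)\ \ge\ \frac{|P\mu|^2+\hat e_{\mathcal D}}{|\mu|^2+\hat e_{\mathcal D}+\hat e_{\mathcal B}}.$$
*The same statement holds for $1-\vartheta$ with the blocks exchanged.*

*Proof.* Let $v_u=\mu+W^{1/2}B_u$, where $B$ is a standard Brownian motion. For $0\le u<1$, set
$$X_u=|Pv_u|^2+(1-u)\hat e_{\mathcal D},\qquad Z_u=|v_u|^2+(1-u)(\hat e_{\mathcal D}+\hat e_{\mathcal B}),\qquad \Phi_u=X_u/Z_u .$$
Then $Z_u>0$ and $\Phi_u\in[0,1]$. Moreover,
$$|Pv_u|^2\le\Phi_uZ_u,\qquad |Qv_u|^2\le(1-\Phi_u)Z_u. \tag{3}$$
By Itô's formula, $Z$ times the drift of $\Phi$ equals
$$(1-\Phi)(e_{\mathcal D}-\hat e_{\mathcal D})+\Phi(\hat e_{\mathcal B}-e_{\mathcal B})-\frac4Z\big\langle(P-\Phi I)v_u,Wv_u\big\rangle. \tag{4}$$
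The inner product expands as
$$(1-\Phi)\langle Pv_u,WPv_u\rangle-\Phi\langle Qv_u,WQv_u\rangle+(1-2\Phi)\langle Pv_u,WQv_u\rangle .$$
By (3), the term subtracted in (4) is at most
$$4\omega_{\mathcal D}\Phi(1-\Phi)+4\|PWQ\|\sqrt{\Phi(1-\Phi)}. \tag{5}$$
The first two terms of (4) add up to
$$4\omega_{\mathcal D}\big[(1-\Phi)\varphi^2+\Phi(1-\varphi)^2\big]+\chi\big[(1-\Phi)e_{\mathcal D}+\Phi e_{\mathcal B}\big].$$
This dominates (5) term by term. For the first term, use the identity
$$(1-\Phi)\varphi^2+\Phi(1-\varphi)^2=\Phi(1-\Phi)+(\Phi-\varphi)^2. \tag{6}$$
For the second, use the arithmetic–geometric mean inequality and the definition of $\chi$.

Thus $\Phi$ is a bounded local submartingale, hence a submartingale. Since $v_1\ne0$ almost surely, $\Phi_u\to\vartheta(v_1)$ as $u\to1$. Bounded convergence gives $\mathbb E\vartheta(v_1)\ge\Phi_0$. The argument is symmetric in the two blocks. ∎

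### A.4 Proofs of Step Size Condition Theory

**Proof of Theorem 1.** Take $\varphi=\min\{\theta,\frac12\sqrt{(1-\chi)r_{\mathcal D}}\}$ in Lemma 8, so that $\hat e_{\mathcal D}\ge0$. The lower bound there exceeds $\theta$ exactly when
$$(1-\theta)(|P\mu|^2+\hat e_{\mathcal D})-\theta(|Q\mu|^2+\hat e_{\mathcal B})>0 .$$
By (2), and by (6) with $\Phi=\theta$, the left side equals $p-q/\eta-\varepsilon_{\mathcal D}$. This proves the increase condition. Exchanging the blocks replaces $\theta$ by $1-\theta$ and $\bar f$ by $-\bar f$, and gives the decrease condition. ∎

**Proof of Theorem 2.** Fix $\hat g$ and let $g=\delta\hat g$ with $\delta\to0$. The function $\vartheta$ is bounded, and smooth near $\hat g$. Hence, for all $y\in\mathbb R^d$,
$$\vartheta(\hat g+y)-\theta=2\langle M\hat g,y\rangle+\langle y,My\rangle-4\langle M\hat g,y\rangle\langle\hat g,y\rangle+O(|y|^3).$$
For $\eta=u\delta^2$, substitute $y=-u\delta^2A\hat g+u\delta z$ and take expectations. Uniformly for $u$ in bounded subsets of $(0,\infty)$,
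$$\frac{F(u\delta^2)}{u\delta^2}=-2\tau(\ell_{\mathcal D}-\ell_{\mathcal B})+up_0+O(\delta),\qquad p_0:=\operatorname{tr}(MW)-4\langle M\hat g,W\hat g\rangle .$$
Since $q=2\tau(\ell_{\mathcal D}-\ell_{\mathcal B})\delta^2$, we obtain
$$\eta^\dagger/q\to1/(p_0)_+,\qquad p\to\operatorname{tr}(MW). \tag{7}$$

In the first case of part 1, $4\langle M\hat g,W\hat g\rangle=4\tau\omega_{\mathcal D}=\varepsilon_{\mathcal D}$. In the second case it equals $-4\tau\omega_{\mathcal B}=-\varepsilon_{\mathcal B}$. Both claims follow from (7).

For part 2, put $n_0=\operatorname{tr}(MW)=(1-\theta)km^2-\theta(d-k)$. For large $m$, we have $p\ge n_0>0$. Here $p_0=n_0-4\tau(m^2-1)$. By (7), the supremum is at least $n_0/(p_0)_+$, which tends to $k/(k-4\theta)_+$.

An upper bound is needed only when $k>4\theta$. In that case $\varepsilon_{\mathcal D}=4\tau m^2$. For large $m$, Theorem 1 gives
$$\frac{\eta^\dagger}{\eta^*}\le\frac p{p-4\tau m^2}\le\frac{n_0}{n_0-4\tau m^2}\longrightarrow\frac k{k-4\theta}.\qquad∎$$

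**Proof of Theorem 3.** The tangent-line bound $1/N\ge(2\bar N-N)/\bar N^2$ gives
$$\vartheta(v)\ge \frac{a(2\bar N-N)}{\bar N^2},\qquad 1-\vartheta(v)\ge \frac{b(2\bar N-N)}{\bar N^2}.$$
Both inequalities also hold at $v=0$. Taking expectations,
$$-\operatorname{Cov}(a,N)/\bar N\ \le\ \bar N\,\mathbb E\vartheta(v)-\bar a\ \le\ \operatorname{Cov}(b,N)/\bar N .$$
The middle expression equals $\bar NF(\eta)-\bar f$.

Write $\nu=\nu_{\mathcal D}+\nu_{\mathcal B}$, grouping the terms by block. The triangle and Cauchy–Schwarz inequalities give
$$\|a-\bar a\|_2\le2\sqrt{\omega_{\mathcal D}}\,|P\mu|+\sqrt{\operatorname{Var}|Pz|^2}\le\sqrt{\nu_{\mathcal D}\bar a},$$
and similarly for $b$. Hence $\|a-\bar a\|_2+\|b-\bar b\|_2\le\sqrt{\nu\bar N}$. Both covariances are therefore at most $\nu\bar N$ in absolute value, and (2) finishes the proof. ∎

### A.5 Proof of Theorem 4

**Step 1: reduction to a derivative.** We have
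$$\nabla\vartheta(v)=2(P-\vartheta(v)I)v/N,\qquad |\nabla\vartheta(v)|\le N^{-1/2}.$$
This bound is locally integrable because $d\ge2$. Since $W\succ0$, the function $H$ is smooth and $H'(s)=\mathbb E\langle\nabla\vartheta(v),g\rangle$. By Theorem 3, $H(s)<0$ for all large $s$.

We will show that $H'(s)<0$ at every zero $s\ge0$. Then $H$ has at most one zero in $[0,\infty)$, and passes from positive to negative there. If $H(0)>0$, such a zero exists in $(0,\infty)$. If $H(0)\le0$, then $H<0$ on $(0,\infty)$. These are the two assertions of the theorem.

From now on, fix $s\ge0$ with $\mathbb E\vartheta(v)=\theta$.

**Step 2: moments at a zero.** By Cauchy–Schwarz and Lemma 7(1),
$$\bar a^2\le\mathbb E[a/N]\,\mathbb E[aN]\le3\theta\bar a\bar N.$$
The same argument applies to $b$. Since $e_{\mathcal D}\le\bar a$ and $e_{\mathcal B}\le\bar b$, we obtain
$$\bar a\le3\theta\bar N,\qquad \bar b\le3(1-\theta)\bar N,\qquad \tau\omega\le\omega_\theta\le6\tau\bar N/r. \tag{8}$$
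Define
$$U=\langle M\hat g,z\rangle,\qquad Y=\langle\hat g,z\rangle-\langle\hat g,\mu\rangle R.$$
Use $M=(1-\theta)P-\theta Q$, Lemma 7(1), (8) and $|\mu|^2\le\bar N$. They give
$$\|U\|_2\le\sqrt{2\tau\omega_\theta},\quad \|R\|_2\le2\sqrt{\omega/\bar N},\quad \|Y\|_2\le3\sqrt\omega,\quad \|f-\bar f\|_2\le5\sqrt{\tau\omega_\theta\bar N}. \tag{9}$$
Hypercontractivity applies to $U$, $R$, $Y$, $f$ and $f-\bar f$.

**Step 3: centering the derivative.** Put
$$J=\tfrac12\langle\nabla\vartheta(v),\hat g\rangle-\frac U{\bar N}+(\vartheta(v)-\theta)\frac{\langle\hat g,\mu\rangle}{\bar N}. \tag{10}$$
The last two terms have mean zero, so $\mathbb EJ=H'(s)/(2|g|)$. We have the identities
$$\vartheta(v)-\theta=\frac fN,\qquad \frac1N=\frac1{\bar N}-\frac RN,\qquad \frac{\langle\hat g,v\rangle}N=\frac{\langle\hat g,\mu\rangle}{\bar N}+\frac YN .$$
Together with (2), they give
$$J=-\frac{\tau G}N-\frac{UR}N-\frac{fY}{N^2}. \tag{11}$$
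It remains to prove that $\mathbb EJ<0$.

**Step 4: conditions (b) and (c).** Here $\operatorname{tr}W\ge5(\omega_{\mathcal D}+\omega_{\mathcal B})\ge5\omega$, so Lemma 7(3) applies. From $\mathbb E[f/N]=0$ and Jensen's inequality,
$$\frac{|\bar f|}{\bar N}\le|\bar f|\,\mathbb E\frac1N=\Big|\mathbb E\frac{(f-\bar f)R}N\Big|\le\|f-\bar f\|_4\|R\|_4\|1/N\|_2 .$$
With (8), (9) and $\omega\le\bar N$, this yields
$$|\bar f|\le C\sqrt{\tau\omega\omega_\theta}\le C\omega_\theta,\qquad \|f\|_2\le C\sqrt{\tau\omega_\theta\bar N}. \tag{12}$$
By Hölder's inequality,
$$\mathbb E\frac{|UR|}N\le\|U\|_4\|R\|_4\|1/N\|_2,\qquad \mathbb E\frac{|fY|}{N^2}\le\|f\|_{18}\|Y\|_{18}\|1/N\|_{9/4}^2 .$$
Substituting in (11), we find an absolute constant $C_1$ such that
$$\bar N\,\mathbb EJ\le-\tau G+C_1\sqrt{\frac{\tau\omega\omega_\theta}{\bar N}}\le-\tau G+C_1\min\Big\{\tau\sqrt{\frac{6\omega}r},\ \frac{\omega_\theta}{\sqrt{\bar N}}\Big\}. \tag{13}$$
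This is negative if $G\ge3C_1\sqrt{\omega/r}$, which settles (b).

Under (c), we may therefore assume that $G<3C_1\sqrt{\omega/r}\le3C_1\sqrt{\bar N}$. Since $\ell_{\mathcal B}\le\ell_{\mathcal D}/m$, we have $|g|\ell_{\mathcal D}\le\frac m{m-1}G$. Thus
$$s|g|=\langle\hat g,\mu\rangle+\langle\hat g,Ag\rangle\le\sqrt{\bar N}+|g|\ell_{\mathcal D}\le(1+3C_1)\frac m{m-1}\sqrt{\bar N}.$$
For large $C_0$, (2) and (12) give
$$2\tau G\,s|g|=qs\ge|p|-|\bar f|\ge|p|/2.$$
Combining the last two displays with (c),
$$\tau G\ge\frac{C_0}{4(1+3C_1)}\,\frac{\omega_\theta}{\sqrt{\bar N}}.$$
For large $C_0$, the right side of (13) is again negative.

**Step 5: condition (a).** By Jensen's inequality,
$$\bar a\ge|P\mu|^2\ge\theta|g|^2(s-\ell_{\mathcal D})^2.$$
So (8) gives $|g|\,|s-\ell_{\mathcal D}|\le\sqrt{3\bar N}$. The same holds for $\ell_{\mathcal B}$, and therefore $G^2\le12\bar N$. For large $C_0$, it follows that
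$$n:=\bar N/\omega\ge216\log(2K).$$

Let $\Omega=\{N\ge\bar N/2\}$. By Lemma 7(2), $\mathbb P(\Omega^c)\le e^{-n/24}$. By Cauchy–Schwarz,
$$\mathbb E[\mathbf 1_\Omega/N]\ge\mathbb P(\Omega)^2/\bar N\ge1/(2\bar N).$$
Lemma 7(1) and (8) give $\|f\|_2\le\sqrt3\,((1-\theta)\bar a+\theta\bar b)\le C\tau\bar N$ and $\omega_\theta\le6\tau\bar N$. Hence, by (9) and (11),
$$\bar N\,\mathbb E[J\mathbf 1_\Omega]\le-\frac{\tau G}2+2\|U\|_2\|R\|_2+\frac{4\|f\|_2\|Y\|_2}{\bar N}\le-\frac{\tau G}2+C\tau\sqrt\omega .$$

On $\Omega^c$ we use (10) instead. Put $w=\lambda_{\min}(W)=\omega/K$. We have
$$|J|\le N^{-1/2}+|U|/\bar N+\bar N^{-1/2}.$$
Lemma 7(4) and $w\le\omega\le\bar N$ then give $\|J\|_{3/2}\le Cw^{-1/2}$. Also $w\le\omega_\theta\le6\tau\bar N$, so $1/\tau\le6Kn$. By Hölder's inequality,
$$\frac{\bar N\,\mathbb E[|J|\mathbf 1_{\Omega^c}]}{\tau\sqrt\omega}\le\frac{C\sqrt K\,n}{\tau}e^{-n/72}\le CK^{3/2}n^2e^{-n/72}\le Cn^2e^{-n/144}\le C .$$
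Altogether, $\bar N\,\mathbb EJ\le-\tau G/2+C\tau\sqrt\omega$. This is negative for large $C_0$. ∎

### A.6 Proof of Theorem 5

The function $H$ is continuous, and negative for large $s$. It therefore suffices to give examples with $H(0)<0$ and $H(s)>0$ for some $s>0$.

**Condition (a).** Let $d=3$, $k=2$ and $A=\operatorname{diag}(3,2,1)$. For large $h$, put
$$\delta=e^{-7h^2},\qquad g=(h,h,\delta),\qquad u=(3,2,0)/\sqrt{13},\qquad W=uu^\top+\delta^2I .$$
Then $G^2\ge9h^2/2$ and $\omega\log(2K)\sim14h^2$. So (a) holds with constant $1/2$. Also $1-\theta\sim\delta^2/(2h^2)$. Write $z=\zeta u+\delta z'$, where $\zeta\in\mathbb R$ and $z'\in\mathbb R^3$ are independent standard Gaussians.

At $s=0$,
$$v=(\zeta-\sqrt{13}\,h)u-(0,0,\delta)+\delta z'.$$
The event $\{|\zeta-\sqrt{13}\,h|\le\delta,\ |z'|\le\frac12\}$ has probability at least $c\delta e^{-7h^2}=c\delta^2$. On this event, $b/N\ge1/25$. Thus $\mathbb E[b/N]\ge c\delta^2>1-\theta$ for large $h$, and $H(0)<0$.

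At $s=1$, we have $\mu=(-2h,-h,0)$ and $b=\delta^2(z'_3)^2$. If $|z|\le h/2$, then $N\ge3h^2$. The distance from $\mu$ to the line $\mathbb Ru$ is $h/\sqrt{13}$, so $N\ge h^2/64$ whenever $\delta|z'|\le h/8$. Therefore
$$\mathbb E\frac bN\le\frac{\delta^2}{3h^2}+\frac{64\delta^2}{h^2}\mathbb E\big[(z_3')^2\mathbf 1_{|z|>h/2}\big]+\mathbb P\Big(|z'|>\frac h{8\delta}\Big)=\Big(\frac13+o(1)\Big)\frac{\delta^2}{h^2}.$$
This is less than $1-\theta$ for large $h$, so $H(1)>0$.

**Conditions (b) and (c).** Let $k=d-k=n\to\infty$, and take
$$A=\operatorname{diag}(2I_n,I_n),\qquad W=\operatorname{diag}(I_n,2I_n),\qquad |g|=\frac1{12\sqrt n},\qquad \theta=\frac13+\frac5{27n}.$$
Then $r=n$, $m=2$ and $G=\sqrt{\omega/r}/(12\sqrt2)$. Moreover, $p\to-5/9$ and $\omega_\theta\to4/3$. For large $n$, both (b) and (c) hold with constant $1/17$.

Fix $\sigma\ge0$ and let $s=12n\sigma$. By (2) and Lemma 7(1),
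$$\bar f\to-\frac59-\frac\sigma{27},\qquad \frac{\bar N}n\to3+\sigma^2,\qquad \frac{\bar a}{\bar N}\to\frac13,$$
$$\frac{\operatorname{Var}a}n\to2+\frac{4\sigma^2}3,\qquad \frac{\operatorname{Var}b}n\to8+\frac{16\sigma^2}3 .$$
Let $f_0=a-(\bar a/\bar N)N$, which has mean zero. The identity $1/N=(1-R)/\bar N+R^2/N$ gives
$$\bar NH(s)=\bar f-\frac{\operatorname{Cov}(f_0,N)}{\bar N}+\bar N\,\mathbb E\frac{f_0R^2}N .$$
By Lemma 7 and hypercontractivity, the last term has absolute value at most
$$\bar N\|f_0\|_6\|R\|_6^2\|1/N\|_2=O(n^{-1/2}).$$
Since $a$ and $b$ are independent,
$$\bar NH(12n\sigma)\longrightarrow-\frac59-\frac\sigma{27}+\frac{4(3+2\sigma^2)}{9(3+\sigma^2)}.$$
The limit is $-1/9$ at $\sigma=0$ and $1/9$ at $\sigma=3$. ∎

### A.7 Proof of Theorem 6

**Part 1.** Put $\rho_i=(1-\eta\lambda_i)^2$. The step size assumption gives $\rho_i<1$ for all $i$, and
$$\gamma:=\frac{\max_{i\in\mathcal D}\rho_i}{\min_{i\in\mathcal B}\rho_i}<1.$$
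The recursion $\mathbb Ec_{i,t+1}^2=\rho_i\mathbb Ec_{i,t}^2+\eta^2\Sigma_{ii}$ has the solution
$$\mathbb Ec_{i,t}^2=\beta_i+\rho_i^t(c_{i,0}^2-\beta_i).$$
Let $\bar a_t=\mathbb E|PAx_t|^2$ and $\bar b_t=\mathbb E|QAx_t|^2$. Define
$$o_t=\frac{\bar a_t}{\bar b_t},\qquad j_t=\frac{\bar a_t-\bar a_{t+1}}{\bar b_t-\bar b_{t+1}}.$$
Each decrement is a combination, with positive coefficients, of the numbers $\rho_i^t$ from its block. Hence $0\le j_{t+1}\le\gamma j_t$. On the other hand, $o_t$ has a positive limit. So $T=\min\{t:o_t\ge j_t\}$ is finite.

The number $o_t$ is a convex combination of $o_{t+1}$ and $j_t$ with positive weights. Thus $o_{t+1}-o_t$ has the sign of $o_t-j_t$, and $o_t$ decreases strictly up to time $T$. If $o_t\ge j_t$, then $o_{t+1}\ge o_t>j_{t+1}$. By induction, $o_t$ increases strictly from time $T+1$ onward. Since $\bar\theta_t=o_t/(1+o_t)$, the monotonicity claim follows. By (2), $\bar\theta_1<\bar\theta_0$ exactly when $p\eta<q$.

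**Part 2.** The case $t=0$ is trivial. For $t\ge1$, the vector $Ax_t$ is Gaussian. Its covariance lies between $\lambda_{\min}(\Sigma)\phi_t(A)$ and $\lambda_{\max}(\Sigma)\phi_t(A)$, where
$$\phi_t(\lambda)=\eta^2\lambda^2\sum_{j<t}(1-\eta\lambda)^{2j}=\frac{\eta\lambda\,\big(1-(1-\eta\lambda)^{2t}\big)}{2-\eta\lambda}.$$
On $(0,1/\eta]$, the function $\phi_t$ is increasing and $\phi_t(\lambda)/\lambda^2$ is nonincreasing. Both blocks of this covariance therefore have effective rank at least $\bar r$, and its parameter $\chi$ is at most $2/\bar r$.

Apply Lemma 8 to this covariance with $\varphi=1$. Then $\hat e_{\mathcal D}\ge(1-6/\bar r)e_{\mathcal D}$ and $\hat e_{\mathcal B}\le(1+2/\bar r)e_{\mathcal B}$, so
$$\frac{\mathbb E\theta_t}{1-\mathbb E\theta_t}\ge\frac{\bar r-6}{\bar r+2}\,o_t .$$
Exchanging the blocks gives the matching upper bound. ∎
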